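\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{BayesRegret}}

\title{On the Slope-Independent Regret of Thompson Sampling\\ on Logistic Bandits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Thompson sampling on a $d$-dimensional logistic bandit with slope $\beta$. Dong, Ma and Van Roy stated a Bayesian regret bound of order $\tilde O(\sqrt{d(\eta\vee d)T}/\lambda)$ that does not involve $\beta$, where $\lambda$ is the worst-case optimal log-odds and $\eta$ is the fragility dimension. We give a short, self-contained proof of this bound, with its original constant and logarithmic factor. The proof needs neither rate-distortion theory nor numerical evidence, and so avoids the two gaps that have been identified in the original argument. The main new observation is that, for large $\beta$, the rewards can be read off one after another from a single vector: the sum of the parameters sampled at the successful stages. It follows that Thompson sampling acquires only $O(d\log(T/\lambda))$ nats of information, whatever the slope.
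\end{abstract}

\section{Introduction}

A \emph{logistic bandit} answers each action $a$ with a binary reward, distributed as
\[
\Prob(\text{reward}=1\mid\text{action}=a)=\phi(a^\top\theta),\qquad \phi(x)=\frac{e^{\beta x}}{1+e^{\beta x}} .
\]
Here $a$ and the unknown parameter $\theta$ lie in the unit ball of $\mathbb R^d$, and the slope $\beta>0$ is known. Early regret bounds, both for optimistic algorithms \citep{filippi} and for Thompson sampling \citep{rvr14}, grow exponentially with $\beta$. Building on the information ratio of \citet{rvr16}, \citet{dmv} stated a bound for Thompson sampling in which $\beta$ does not appear at all.

Their argument has two halves. The first bounds the information ratio, by a Lipschitz argument for $\beta\le2$, and for $\beta>2$ by a variance comparison for a modified link function together with a Tur\'an-type inequality. The second converts the ratio into regret by citing the rate-distortion theorem of \citet{dvr}. \citet{gouverneur} pointed out a gap in each half. The constants for $\beta>2$ are supported only numerically, and the cited theorem requires a bound on the ratio of a \emph{compressed} version of Thompson sampling, which is a different quantity. Later analyses \citep{neu,gouverneur} bound the information gained about $\theta$ directly. They do so through the Lipschitz constant of the log-likelihood, which brings back a dependence on $\log\beta$ (Table~\ref{tab}). We know of no earlier complete proof of the slope-independent bound.

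\begin{table}[ht]
\centering\small
\begin{tabular}{|c||c|c|}
\hline
Analysis & Stated Regret Bound & Notes\\
\hline
\citet{dmv} & Theorem~\ref{thm:main} below & Two gaps, described above.\\
\hline
\citet{neu} & $O\big(\sqrt{dKT\log(\beta T)}\big)$ & $K$ actions; grows with $\beta$.\\
\hline
\citet{gouverneur} & $O\big(\lambda^{-1}d\sqrt{T\log(\beta T/d)}\big)$ & Grows with $\beta$; see Remark~\ref{rem:eta}.\\
\hline
\textbf{This work} & Theorem~\ref{thm:main} below & Self-contained.\\
\hline
\end{tabular}
\caption{Information-theoretic analyses of Thompson sampling on logistic bandits.}
\label{tab}
\end{table}

\noindent\textbf{Our Contributions.} We prove the theorem of \citet{dmv} exactly as stated, with a shorter replacement for each half. In place of the rate-distortion theory, we show directly that the total information gain is bounded independently of $\beta$ (Proposition~\ref{prop:total}). To our knowledge this bound, and the decoding argument behind it, are new. For the information ratio we keep the idea of \citet{dmv} of treating one group of actions by a Tur\'an-type inequality and the other by linear algebra. All the analysis of the link function, however, reduces to one pointwise inequality that holds for every $\beta$ (Lemma~\ref{lem:scalar}). Beyond the basic rules of entropy and mutual information, we use without proof only the capacity of the Gaussian channel and the volumetric bound on nets of a ball.

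\medskip
\noindent\textbf{Notations.} We write $\mathbf B_d$ and $\mathbf S_{d-1}$ for the Euclidean unit ball and sphere, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $a^-=(-a)\vee0$. Entropy is $H$, mutual information is $I$, and logarithms are natural.

\section{Problem Settings}

We work in the model of \citet{dmv}. The action set $\A$ and the parameter set $\Theta$ are finite subsets of $\mathbf B_d$. A bijection $\alpha:\Theta\to\A$ assigns to each $\theta$ an action maximizing $a^\top\theta$. The true parameter $\theta^*$ is drawn from an arbitrary known prior.

At stage $t$, \emph{Thompson sampling} draws $\theta_t$ from the posterior and plays $A_t=\alpha(\theta_t)$. Given $\theta^*$ and everything so far, the reward $R_t$ is Bernoulli with mean $\phi(A_t^\top\theta^*)$. Since $\alpha$ is a bijection, we may record the history as $\hist_t=(\theta_1,R_1,\dots,\theta_t,R_t)$. We write $\E_{t-1}=\E[\,\cdot\mid\hist_{t-1}]$ and $\G_t=(\hist_{t-1},\theta_t)$. The defining property of the policy is that
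\begin{equation}\label{eq:ts}
\theta_t\text{ and }\theta^*\text{ are independent and identically distributed given }\hist_{t-1}.
\end{equation}

Each stage has a true, a sampled and a predicted log-odds, all in $[-1,1]$:
\[
x_t=A_t^\top\theta^*,\qquad \sigma_t=A_t^\top\theta_t,\qquad c_t=\phi^{-1}\big(\E[R_t\mid\G_t]\big).
\]
By \eqref{eq:ts}, the one-stage regret is
\[
\Delta_t:=\E_{t-1}\big[\phi(\alpha(\theta^*)^\top\theta^*)-\phi(x_t)\big]=\E_{t-1}\big[\phi(\sigma_t)-\phi(c_t)\big]\in[0,1],
\]
and the \emph{Bayesian regret} is $\Reg(T)=\sum_{t=1}^T\E\Delta_t$.

\section{Main Results}

The two theorems below are Theorems 1 and 5 of \citet{dmv}. The first concerns the case where actions and parameters coincide.

\begin{theorem}\label{thm:clean}
If $\A=\Theta\subset\mathbf S_{d-1}$, then for all $\beta>0$ and $T\ge1$,
\[
\Reg(T)\le40d\sqrt{T\log\Big(3+\frac{3\sqrt{2T}}{2d}\Big)} .
\]
\end{theorem}

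The general statement involves two further quantities, neither of which depends on $\beta$.

\begin{assumption}\label{assp}
For some $\lambda\in(0,1]$, every $\theta\in\Theta$ satisfies $\alpha(\theta)^\top\theta\ge\lambda$.
\end{assumption}

\begin{definition}
The fragility dimension $\eta$ is the largest size of a set $F\subseteq\Theta$ such that $\alpha(\theta)^\top\theta'<0$ for all distinct $\theta,\theta'\in F$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assp}, for all $\beta>0$ and $T\ge1$,
\[
\Reg(T)\le20\lambda^{-1}\sqrt{2d\,(\eta\vee d)\,T\log\Big(3+\frac{3\sqrt{2T}}{2d\lambda}\Big)} .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:clean} is a special case. There $\alpha(\theta)=\theta$ and $\lambda=1$. Moreover $\eta\le d+1\le2d$, by the classical fact that $\mathbb R^d$ contains at most $d+1$ vectors with pairwise negative inner products.
\end{remark}

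Assumption~\ref{assp} is in force from now on.

\section{Main Devices in the Proof of Theorem~\ref{thm:main}}

Section~\ref{sec:gain} bounds the information that Thompson sampling can gain, and Section~\ref{sec:frag} bounds the regret in terms of that information. Section~\ref{sec:proof} combines the two. The propositions are proved in Appendices~\ref{app:gain} and~\ref{app:stage}.

\subsection{Information Gain}\label{sec:gain}

Let $D(x,c)=\mathrm{KL}\big(\mathrm{Bernoulli}(\phi(x))\,\|\,\mathrm{Bernoulli}(\phi(c))\big)$. The total information gain is
\[
I_T:=\sum_{t=1}^T\E D(x_t,c_t)=I(\theta^*;\hist_T).
\]

\begin{proposition}\label{prop:total}
For every $\beta>0$,
\[
\text{\rm(i)}\quad I_T\le d\log\big(2+\beta\sqrt T/d\big),\qquad\qquad\text{\rm(ii)}\quad I_T\le5d\log\big(2\sqrt T/\lambda\big).
\]
\end{proposition}

Part (i) is standard. To see why (ii) should hold, take $\beta=\infty$, so that $R_t$ reports the sign of $A_t^\top\theta^*$, and consider
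\[
W=\sum_{u=1}^TR_u\theta_u .
\]
An observer who is told $W$ can, at stage $t$, subtract the terms already seen and compute $A_t^\top\sum_{u\ge t}R_u\theta_u$. Every later sample $\theta_u$ comes from a posterior, so it agrees with the observation $R_t$. The computed number is therefore at least $\lambda$ if $R_t=1$, and at most $0$ if $R_t=0$. Thus knowing $W$ to accuracy $\lambda/4$, which costs $O(d\log(T/\lambda))$ nats, is enough to predict every reward.

Together with an information ratio bound, (ii) already gives Theorem~\ref{thm:main} except for the division by $d$ inside the logarithm (Remark~\ref{rem:ratio}). To recover that factor, we use the fact that large prediction errors account for little information, regardless of the dimension. For a real number $k\ge1$, let
\[
\tilde x_t=\text{the point of }[x_t-2/k,\;x_t+2/k]\text{ nearest to }c_t .
\]

\begin{proposition}\label{prop:far}
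For every $k\ge1$, we have $\sum_{t=1}^T\E D(\tilde x_t,c_t)\le k^2\log(2T+1)$.
\end{proposition}

\subsection{Fragility Dimension}\label{sec:frag}

Call an action a \emph{long shot} if its predicted success probability is below $1/(2k+1)$. If long shots are played often, a small fragility dimension forces some of them to have nonnegative true log-odds, and such an event is informative. The remaining actions behave as in a linear bandit. This leads to the following inequality.

\begin{proposition}\label{prop:stage}
If $1\le k\le1\vee(\beta/2)$, then at every stage $t$,
\[
\Delta_t^2\le\frac{104\,(\eta\vee d)}{\lambda^2}\;\E_{t-1}\Big[\frac{D(x_t,c_t)}{1+\log k}+k\,D(\tilde x_t,c_t)\Big].
\]
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $L=\log\big(3+\frac{3\sqrt{2T}}{2d\lambda}\big)>1$. We must show that $\Reg(T)^2\le800\lambda^{-2}d(\eta\vee d)TL$. If $T\le800d^2$, this follows from $\Reg(T)\le T$. So assume $T>800d^2$. Then
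\begin{equation}\label{eq:L}
L>\log63>4\qquad\text{and}\qquad\log(2\sqrt T/\lambda)\le L+\log d .
\end{equation}
Take $k=1\vee\big((\beta/2)\wedge d^{1/4}\big)$. By the Cauchy--Schwarz inequality and Propositions~\ref{prop:far} and~\ref{prop:stage},
\[
\Reg(T)^2\le T\sum_{t=1}^T\E[\Delta_t^2]\le\frac{104\,(\eta\vee d)\,T}{\lambda^2}\Big(\frac{I_T}{1+\log k}+k^3\log(2T+1)\Big).
\]
Either $\beta\le2k$, and Proposition~\ref{prop:total}(i) gives $I_T\le d(L+\log k)$, or $k=d^{1/4}$, and Proposition~\ref{prop:total}(ii) gives $I_T\le5d(L+4\log k)$. Since $L>4$, in both cases $I_T\le5dL(1+\log k)$. Next, $2T+1\le4T$ and \eqref{eq:L} give
\[
k^3\log(2T+1)\le2d^{3/4}(L+\log d)\le2d^{3/4}L\big(1+\log d^{1/4}\big)\le2dL .
\]
As $104\cdot(5+2)=728\le800$, the theorem follows.\qed

\appendix

\section{Proofs of Propositions~\ref{prop:total} and~\ref{prop:far}}\label{app:gain}

Let $v=\phi(1-\phi)\le1/4$, so that $\phi'=\beta v$. Differentiating $D(x,c)$ in $x$ shows that
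\begin{equation}\label{eq:D}
D(x,c)=\beta^2\int_c^xv(z)(z-c)\,dz .
\end{equation}
Hence $D(x,c)$ increases as $x$ moves away from $c$, and $D(x,c)\le\beta^2(x-c)^2/8$. Splitting the integral at $y$ also gives
\begin{equation}\label{eq:three}
D(x,c)\ge D(x,y)+D(y,c)\qquad\text{for $y$ between $c$ and $x$.}
\end{equation}

All three information bounds come from one principle: a hint cannot improve prediction by more than the information it contains. Let $\ell_t(q)=-R_t\log q-(1-R_t)\log(1-q)$.

\begin{lemma}\label{lem:hint}
Let the hint $\psi$ be any random variable, possibly depending on the whole trajectory, and let $q_t\in(0,1)$ be a function of $(\psi,\G_t)$. Then
\[
\sum_{t=1}^T\E\big[\ell_t(\phi(c_t))-\ell_t(q_t)\big]\le I(\psi;\hist_T).
\]
If $q_t=\phi(y_t)$ and $\E[R_t\mid\theta^*,\G_t,y_t]=\phi(x_t)$, then the $t$-th summand equals $\E[D(x_t,c_t)-D(x_t,y_t)]$.
\end{lemma}

\begin{proof}
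We have $\E\ell_t(\phi(c_t))=H(R_t\mid\G_t)$ and $\E\ell_t(q_t)\ge H(R_t\mid\G_t,\psi)$. So the sum is at most $\sum_tI(\psi;R_t\mid\G_t)$, which is at most $I(\psi;\hist_T)$ by the chain rule. For the last claim, condition on $(\theta^*,\G_t,y_t)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:total}(i)}

We use Gaussian smoothing, as in \citet{kakade}. Let $Z$ be independent of everything else, with independent $N(0,\tau^2)$ coordinates, where $\tau^2=4d/(\beta^2T)$. Take $\psi=\theta^*+Z$ and $y_t=A_t^\top\psi$. Then $\E D(x_t,y_t)\le\beta^2\tau^2/8=d/(2T)$. Since $\|\theta^*\|\le1$, data processing and the capacity of the Gaussian channel give $I(\psi;\hist_T)\le I(\psi;\theta^*)\le\frac d2\log\big(1+\frac1{d\tau^2}\big)$. By Lemma~\ref{lem:hint} and $\sqrt e<2$,
\[
I_T\le\frac d2+\frac d2\log\Big(1+\frac{\beta^2T}{4d^2}\Big)\le d\log\Big(2+\frac{\beta\sqrt T}{d}\Big).\tag*{\qedsymbol}
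\]

\subsection{Proof of Proposition~\ref{prop:total}(ii)}

If $\beta\le T^2/\lambda$, then (i) gives $I_T\le d\log(3T^{5/2}/\lambda)$, which suffices. So let $\beta>T^2/\lambda$.

The vector $W=\sum_{u=1}^TR_u\theta_u$ lies in the ball of radius $T$. Fix a $(\lambda/4)$-net of that ball with at most $(1+8T/\lambda)^d$ points, and let $\psi$ be a net point nearest to $W$. Then $I(\psi;\hist_T)\le d\log(9T/\lambda)$. Define
\[
U_t:=A_t^\top\Big(\psi-\sum_{u<t}R_u\theta_u\Big)-\frac\lambda2
=A_t^\top(\psi-W)+\Big(R_t\sigma_t-\frac\lambda2\Big)+\sum_{u>t}R_uA_t^\top\theta_u .
\]
The first expression shows that $U_t$ is a function of $(\psi,\G_t)$. With $\xi_t=2R_t-1$, the second expression and $\sigma_t\ge\lambda$ show that
\[
\xi_tU_t\ge\frac\lambda4-N_t,\qquad\text{where }N_t:=\sum_{u>t}(\xi_tA_t^\top\theta_u)^- .
\]
For $u>t$, the vector $\xi_tA_t$ is determined by $\hist_{u-1}$, so \eqref{eq:ts} allows us to replace $\theta_u$ by $\theta^*$:
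\[
\E(\xi_tA_t^\top\theta_u)^-=\E(\xi_tx_t)^-=\E\big[|x_t|\,\phi(-|x_t|)\big]\le\sup_{x\ge0}xe^{-\beta x}\le\frac1{2\beta}.
\]
There are at most $T^2/2$ pairs $t<u$, so $\sum_t\E N_t\le T^2/(4\beta)\le\lambda/4$.

Now predict with $q_t=1/(1+e^{-\kappa U_t})$, where $\kappa=(4/\lambda)\log T$. Then
\[
\ell_t(q_t)=\log\big(1+e^{-\kappa\xi_tU_t}\big)\le\log\big(1+e^{\kappa N_t}/T\big)\le\kappa N_t+1/T,
\]
and hence $\sum_t\E\ell_t(q_t)\le1+\log T$. Since $\E D(x_t,c_t)\le\E\ell_t(\phi(c_t))$, Lemma~\ref{lem:hint} and $9e<32$ give
\[
I_T\le d\log(9T/\lambda)+1+\log T\le d\log(9eT^2/\lambda)\le5d\log(2\sqrt T/\lambda).\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:far}}

Here the hint is the list of updates made by a perceptron. This is a known way to build small covers; see \citet{zhang} and \citet{bendavid}.

Start from $w=0$. At stage $t$, as long as $|A_t^\top(\theta^*-w)|>1/k$, add $\pm A_t/k$ to $w$, using the sign of $A_t^\top(\theta^*-w)$. Let $w_t$ be the result at the end of stage $t$. Each update lowers $\|\theta^*-w\|^2$ by at least $2/k^2-1/k^2$, so there are at most $k^2$ updates in total. Let $\psi$ list their stages and signs. Padding the list with blanks shows that $\psi$ takes at most $(2T+1)^{k^2}$ values.

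Let $y_t$ be the point of $[A_t^\top w_t-1/k,\;A_t^\top w_t+1/k]$ nearest to $c_t$. It is a function of $(\psi,\G_t)$ and also a function of $(\theta^*,\G_t)$, so both parts of Lemma~\ref{lem:hint} apply. The interval contains $x_t$ and is contained in $[x_t-2/k,\;x_t+2/k]$, so the sequence $c_t,\tilde x_t,y_t,x_t$ is monotone. By \eqref{eq:three},
\[
\sum_t\E D(\tilde x_t,c_t)\le\sum_t\E D(y_t,c_t)\le\sum_t\E\big[D(x_t,c_t)-D(x_t,y_t)\big]\le k^2\log(2T+1).\tag*{\qedsymbol}
\]

\section{Proof of Proposition~\ref{prop:stage}}\label{app:stage}

We begin with two known lemmas. The first is the Tur\'an-type inequality of \citet{dmv}, which we prove by the greedy argument for the bound of \citet{caro} and \citet{wei}. The second underlies the linear-bandit analysis of \citet{rvr16}.

\begin{lemma}\label{lem:turan}
Let $Y,Y'$ be independent with the same law $\mu$ on $\Theta$, and let $S\subseteq\Theta$. Then
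\[
\mu(S)^2\le2\eta\;\Prob\big(Y\in S,\ \alpha(Y)^\top Y'\ge0\big).
\]
\end{lemma}

\begin{proof}
Discard the points of mass zero. For $y\in S$, let $N(y)$ be the set of $z\in S$ with $\alpha(y)^\top z\ge0$ or $\alpha(z)^\top y\ge0$. It contains $y$. Repeatedly pick a remaining point $y\in S$ with the least $\mu(N(y))$, and delete the remaining points of $N(y)$. The points deleted in one step contribute at most $1$ to $\sum_{z\in S}\mu(z)/\mu(N(z))$. By the definition of $\eta$, at most $\eta$ points are picked, so this sum is at most $\eta$. The Cauchy--Schwarz inequality now gives $\mu(S)^2\le\eta\sum_{z\in S}\mu(z)\mu(N(z))$. By symmetry and a union bound, the last sum is at most twice the probability in the statement.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $U,V$ be bounded random vectors in $\mathbb R^n$, and let $V'$ be a copy of $V$ that is independent of $U$. Then $\E[U^\top V]^2\le n\,\E[(U^\top V')^2]$.
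\end{lemma}

\begin{proof}
In an orthonormal basis that diagonalizes $\E[VV^\top]$,
\[
\E[(U^\top V')^2]=\sum_i\E[U_i^2]\,\E[V_i^2]\ge\sum_i\E[U_iV_i]^2\ge\frac1n\,\E[U^\top V]^2.\qedhere
\]
\end{proof}

Let $b_t=\ind\big(\phi(c_t)<\frac1{2k+1}\big)$ be the indicator of a long shot. If $b_t=0$ and $\sigma_t>c_t$, let $s_t$ be the chord slope $\frac{\phi(\sigma_t)-\phi(c_t)}{\sigma_t-c_t}$. Otherwise let $s_t=0$. In every case,
\begin{equation}\label{eq:split}
\phi(\sigma_t)-\phi(c_t)\le b_t+s_t(\sigma_t-c_t).
\end{equation}
The next lemma holds pointwise, so we drop the index $t$.

\begin{lemma}\label{lem:scalar}
If $1\le k\le1\vee(\beta/2)$, then
\[
b\,\ind(x\ge0)+s^2(x-c)^2\le\frac{26}{\lambda^2}\Big(\frac{D(x,c)}{1+\log k}+k\,D(\tilde x,c)\Big).
\]
\end{lemma}

\begin{proof}
The left-hand side vanishes outside the following two cases.

\smallskip
\emph{Case 1: $b=1$ and $x\ge0$.} The left-hand side is $1$. Since $\phi(c)<\frac1{2k+1}$, we have $c<0$ and
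\[
D(x,c)\ge D(0,c)=\frac12\log\frac1{4v(c)}\ge g(k):=\frac12\log\frac{(2k+1)^2}{8k}.
\]
Now $g(1)=\frac12\log\frac98\ge\frac1{18}$ and $kg'(k)=\frac{2k}{2k+1}-\frac12\ge\frac16$. So $g(k)\ge(1+\log k)/18$, which suffices.

\smallskip
\emph{Case 2: $b=0$ and $\sigma>c$.} Put $\omega=1\wedge(\beta/2)$, so that $\frac1\lambda\wedge\frac\beta2\le\frac\omega\lambda$ and $\frac\omega\beta\le\frac1{2k}$. We first show that
\begin{equation}\label{eq:slope}
s^2\le2k\,\omega^2v(c)/\lambda^2 .
\end{equation}
If $c\le0$, then $s\le(1-\phi(c))/\lambda$ and $s\le\beta/4\le(1-\phi(c))\beta/2$. Thus $s\le(1-\phi(c))\omega/\lambda$, and \eqref{eq:slope} follows because $b=0$ means $1-\phi(c)\le2k\phi(c)$. If $c>0$, we use $\phi(z)=\frac12+\frac12\tanh\frac{\beta z}2$ and the fact that $\sinh(z)/z$ increases for $z>0$:
\[
\frac s{\sqrt{v(c)}}=\frac{\sinh(\beta(\sigma-c)/2)}{(\sigma-c)\cosh(\beta\sigma/2)}\le\frac{\tanh(\beta\sigma/2)}\sigma\le\frac1\lambda\wedge\frac\beta2\le\frac\omega\lambda .
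\]
This proves \eqref{eq:slope}.

Next, $|(\log v)'|\le\beta$ gives $v(c+z)\ge v(c)e^{-\beta|z|}$, the self-concordance property used by \citet{bach}. With $r=\beta|z|$, equation \eqref{eq:D} and $e^r\ge1+r+r^2/2$ then yield
\[
D(c+z,c)\ge v(c)\big(1-(1+r)e^{-r}\big)\ge\frac{v(c)\,r^2}{2+2r+r^2}.
\]
Rearranging, and using $\omega\le1$ and $\omega/\beta\le1/(2k)$, we obtain
\begin{equation}\label{eq:quad}
\omega^2v(c)\,z^2\le\Big(\frac1{2k^2}+\frac{|z|}k+z^2\Big)D(c+z,c)\qquad\text{for all real }z.
\end{equation}
Write $x-c=z_1+z_2$, where $z_1=x-\tilde x$ and $z_2=\tilde x-c$. Then $|z_1|\le2/k$, $|z_2|\le2$, and $c+z_1$ lies between $c$ and $x$. By \eqref{eq:slope} and \eqref{eq:quad},
\[
s^2(x-c)^2\le\frac{4k}{\lambda^2}\,\omega^2v(c)\,(z_1^2+z_2^2)\le\frac{4k}{\lambda^2}\cdot\frac{13}2\Big(\frac{D(x,c)}{k^2}+D(\tilde x,c)\Big).
\]
Since $k\ge1+\log k$, the lemma follows.
\end{proof}

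\begin{proof}[Proof of Proposition~\ref{prop:stage}]
Condition on $\hist_{t-1}$. Then $A_t,b_t,s_t,c_t$ are functions of $\theta_t$, and $\theta^*$ is an independent copy of $\theta_t$. Apply Lemma~\ref{lem:turan} to the set of values of $\theta_t$ for which $b_t=1$. Apply Lemma~\ref{lem:rank} in $\mathbb R^{d+1}$ to $U=s_t\cdot(A_t,-c_t)$, $V=(\theta_t,1)$ and $V'=(\theta^*,1)$. With \eqref{eq:split}, these give
\[
\Delta_t\le\sqrt{2\eta\,\E_{t-1}[b_t\ind(x_t\ge0)]}+\sqrt{(d+1)\,\E_{t-1}[s_t^2(x_t-c_t)^2]} .
\]
By the Cauchy--Schwarz inequality,
\[
\Delta_t^2\le(2\eta+d+1)\;\E_{t-1}\big[b_t\ind(x_t\ge0)+s_t^2(x_t-c_t)^2\big].
\]
Lemma~\ref{lem:scalar} and $2\eta+d+1\le4(\eta\vee d)$ complete the proof.
\end{proof}

\begin{remark}\label{rem:ratio}
For $k=1$ we have $\tilde x=c$ and $z_2=0$, so Case 2 saves a factor of two, and Lemma~\ref{lem:scalar} holds with $18$ in place of $26$. The information ratio $\Delta_t^2/\E_{t-1}D(x_t,c_t)$ is therefore at most $72\lambda^{-2}(\eta\vee d)$ for every $\beta$. This confirms the bound $100\lambda^{-2}(\eta\vee d)$ asserted by \citet{dmv}. Combined with Proposition~\ref{prop:total}(ii) alone, it gives
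\[
\Reg(T)\le19\lambda^{-1}\sqrt{d(\eta\vee d)\,T\log(2\sqrt T/\lambda)} .
\]
\end{remark}

\begin{remark}\label{rem:eta}
\citet{gouverneur} state the bound $\frac92d\lambda^{-2}$ for the information ratio, with no $\eta$. We do not use it, because it cannot hold in this generality. For fixed $\lambda\in(0,1)$, \citet[Appendix D.3]{dmv} construct instances with $\eta=|\Theta|=N$ exponentially large in $d$. Under the uniform prior, as $\beta\to\infty$, the first reward tends to $\ind(\theta_1=\theta^*)$. The first-stage regret then tends to $1-1/N$ and the information gain to the binary entropy of $1/N$, so the ratio is of order $N/\log N$.
\end{remark}

\end{document}
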